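\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}

\title{\LARGE \bf
Constructing Control Lyapunov-Barrier Functions:\\ A Short Proof of Patching under Strict Compatibility
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the patching theorem of Liu and Fitzsimmons for control-affine systems with continuous vector fields. The theorem states that a strictly compatible pair of $C^1$ control barrier and control Lyapunov functions with a compact safe set can be replaced by one $C^1$ control Lyapunov function on that set, whose $1$-sublevel set is exactly the safe set. We write this function as a single quotient with one parameter. The sublevel set is read off by comparing numerator and denominator, and the decrease condition follows from the product rule. No bump interpolation or rescaling is needed, and the two given functions are never compared in size. A separate argument, which rescales the barrier and then applies the same quotient, shows that the theorem remains true for noncompact safe sets.
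\end{abstract}

\section{Introduction}

A controller for a system with state constraints has two tasks: to bring the state to an equilibrium, and to keep it in a safe set on the way. Control Lyapunov functions (CLFs) certify the first \cite{artstein,sontag}, and control barrier functions (CBFs) certify the second \cite{wieland,ames}. A control Lyapunov-barrier function (CLBF) does both, so that feedback design involves only one inequality. An early formulation appears in \cite{romdlony}, its limitations are examined in \cite{braun}, and converse theorems are developed in \cite{meng,mestres}.

A CLF $V$ and a CBF $h$ are strictly compatible if, at each boundary point of the safe set $\set{h\le 1}$, some input strictly decreases both. For compact safe sets, Quartz, Fitzsimmons, and Liu \cite{quartz} obtained a CLBF from such a pair under an additional assumption at the origin. Their proof builds a feedback, invokes a converse Lyapunov theorem, and normalizes along trajectories by means of a hitting time. Liu and Fitzsimmons \cite[Theorem~1]{liu} then gave a direct proof that needs no such assumption. They scale $V$ until it lies below $h$ on a band along the boundary, and interpolate across the band with a bump function. This construction is reused in \cite{liubounded,zhou}, and it is the simplest earlier proof known to us.

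Combining two certificates is an older theme. Andrieu and Prieur \cite{andrieu} unite a local and a global CLF by an explicit formula. Grammatico, Blanchini, and Caiti \cite{grammatico} study functions whose gradient is a nonnegative combination of the gradients of two CLFs that share a control. For linear systems, \cite{blanchini} requires the sharing only where constraints are active. Recently, Wang and Krsti\'c \cite{wang} characterized the decrease condition for monotone combinations $F(V,h)$ and derived closed-form families, including quotients. Their CLBFs are defined on the interior of the safe set and blow up at its boundary. Their construction from a compatible pair \cite[Proposition~2]{wang} assumes compatibility throughout the interior away from the origin, as well as a decay rate for $V$.

In this paper, we prove the theorem of \cite{liu} with the formula
\[
W=\frac{V+\max\set{h-c,0}^2}{V+(1-c)^2},
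\]
where $c<1$ is a constant close to $1$. Where $h=1$, numerator and denominator agree whatever the value of $V$. There is thus no need to fade $V$ out near the boundary, which is what the scaling and the bump function accomplish in \cite{liu}. We retain the boundary band from \cite{liu}, and the principle of combining gradients is that of \cite{grammatico}. The squared positive part is the classical quadratic penalty, and quotients equal to $1$ on a boundary are familiar from the navigation functions of Koditschek and Rimon \cite{koditschek}. Inside the safe set, $W$ is a monotone combination of the type considered in \cite{wang}. Our contribution is this particular formula and the proof it permits (Section~\ref{sec:main}).

Section~\ref{sec:noncompact} is a supplement and is not used in that proof. It removes the compactness hypothesis from the theorem of \cite{liu}; noncompact safe sets are listed as future work in \cite{quartz}.

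\section{Preliminaries and problem formulation}\label{sec:prelim}

\subsection{System description}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\Real^n,\quad u\in\Real^m,
\end{equation}
where $f$ and $g$ are continuous and $f(0)=0$. Continuity is also what allows the boundary band to be chosen in \cite{liu}. For a $C^1$ function $\Phi:\Real^n\to\Real$, we abbreviate $L_f\Phi+L_g\Phi\,u$ by
\[
\dot\Phi(x,u):=\nabla\Phi(x)^\top\bigl(f(x)+g(x)u\bigr).
\]
This expression is continuous in $x$ and obeys the product and chain rules. We write $s_+:=\max\set{s,0}$ and $s_+^2:=(s_+)^2$. The function $s\mapsto s_+^2$ is $C^1$, with derivative $2s_+$.

\subsection{Safety constraints}

The safe set and its boundary are described by a $C^1$ function $h:\Real^n\to\Real$ through
\[
\C:=\set{x\mid h(x)\le 1},\qquad \partial\C:=\set{x\mid h(x)=1}.
\]
The origin is assumed to be an interior point of $\C$.

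\subsection{Problem formulation}

We are also given a $C^1$ function $V:\Real^n\to\Real$ that is positive definite, meaning that $V(0)=0$ and $V>0$ elsewhere. In particular, $\nabla V(0)=0$. The task is to build from $h$ and $V$ a CLF on $\C$ that has $\C$ as its $1$-sublevel set. The assumptions of this section remain in force throughout.

\section{Strict compatibility implies patching by a quotient}\label{sec:main}

\subsection{Strictly compatible CBF and CLF}

Call $u\in\Real^m$ a \emph{shared input} at $x$ if $\dot V(x,u)<0$ and $\dot h(x,u)<0$. In these terms, the hypothesis of \cite{liu} reads as follows.

\begin{defn}\label{def:compat}
The pair $h,V$ is \emph{strictly compatible} if
\begin{enumerate}
\item[(a)] each $x\in\C\setminus\set{0}$ has an input $u$ with $\dot V(x,u)<0$;
\item[(b)] each $x\in\partial\C$ has a shared input.
\end{enumerate}
\end{defn}

\subsection{Patching by a quotient}

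The next statement is \cite[Theorem~1]{liu}, with positive definiteness and the boundary value of $W$ made explicit.

\begin{thm}\label{thm:patch}
If $h$ and $V$ are strictly compatible and $\C$ is compact, then there is a positive definite $C^1$ function $W:\Real^n\to\Real$ such that
\begin{enumerate}
\item $\set{W\le 1}=\C$ and $\set{W=1}=\partial\C$;
\item each $x\in\C\setminus\set{0}$ has an input $u$ with $\dot W(x,u)<0$.
\end{enumerate}
\end{thm}

\begin{proof}
The points of $\C$ without a shared input form the set
\[
K=\bigcap_{u\in\Real^m}\bigl\{x\in\C \mid \dot V(x,u)\ge 0\ \text{ or }\ \dot h(x,u)\ge 0\bigr\},
\]
which is closed and hence compact. By (b), $h<1$ on $K$, so $h<c$ on $K$ for some $c<1$. In other words,
\begin{equation}\label{eq:band}
c\le h(x)\le 1\ \Longrightarrow\ x\text{ has a shared input}.
\end{equation}
Define the $C^1$ function
\begin{equation}\label{eq:W}
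W:=\frac{V+(h-c)_+^2}{V+(1-c)^2}.
\end{equation}
Since $\nabla V(0)=0$, the origin has no shared input. Thus $h(0)<c$, and $W$ is positive definite.

\emph{Property 1: Sublevel set.} The sign of $W-1$ is that of $(h-c)_+^2-(1-c)^2$, which is that of $h-1$.

\emph{Property 2: Decrease.} Clearing the denominator in \eqref{eq:W} and differentiating gives
\begin{equation}\label{eq:key}
\bigl(V+(1-c)^2\bigr)\dot W=(1-W)\,\dot V+2(h-c)_+\,\dot h .
\end{equation}
Let $x\in\C\setminus\set{0}$. If $h(x)\le c$, then $W(x)<1$ and the last term vanishes, so the input from (a) gives $\dot W<0$. If $h(x)>c$, take the shared input from \eqref{eq:band}. The first term on the right is then nonpositive, as $W(x)\le 1$, and the second is negative.
\end{proof}

\begin{rem}
The function in \cite{liu} is $(1-b)\alpha V+bh$, where $b$ is an exponential bump in $h$ with three branches. That proof chooses a band, as we do. It then chooses $\alpha$ so that $\alpha V\le 1$ on $\C$ and $\alpha V\le h$ on the band, differentiates $b$, controls the sign of the cross term $(h-\alpha V)\nabla b$, and identifies the sublevel set region by region. None of these further steps occurs above. The two functions differ: the one in \cite{liu} equals $\alpha V$ near the origin and $h$ outside $\C$, while \eqref{eq:W} in general does not. Neither feature is part of the theorem.
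\end{rem}

\begin{rem}
On the neighborhood $\set{h<c}$ of the origin, \eqref{eq:key} shows that $\dot W$ and $\dot V$ have the same sign for every input. Hence $W$ inherits the small control property from $V$, and it can replace the function of \cite{liu} in Sontag's formula \cite{sontag}. Moreover, a band of width $\eps$ certified by the solver-based procedure of \cite{liu} gives \eqref{eq:band} with $c=1-\eps$. No bound for $V$ on $\C$ has to be computed.
\end{rem}

\begin{rem}
The proof uses only the inputs that Definition~\ref{def:compat} provides. It therefore applies verbatim when $u$ is restricted to a set $\mathcal U\subseteq\Real^m$ in both hypothesis and conclusion, as in \cite{liubounded}. It also applies with $s_+^2$ replaced by the function $\psi$ equal to $e^{-1/s}$ for $s>0$ and to $0$ otherwise. The resulting quotient $(V+\psi(h-c))/(V+\psi(1-c))$ is $C^k$ whenever $h$ and $V$ are, for $1\le k\le\infty$.
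\end{rem}

\section{Noncompact safe sets}\label{sec:noncompact}

Compactness served only to obtain \eqref{eq:band}. Without it, a suitable $c$ may not exist (Example~\ref{ex:halfplane}). We restore \eqref{eq:band} by describing the same safe set with a steeper barrier.

\begin{thm}\label{thm:noncompact}
If $h$ and $V$ are strictly compatible, then the conclusion of Theorem~\ref{thm:patch} holds whether or not $\C$ is compact.
\end{thm}

\begin{proof}
For $\eps>0$, let $K_\eps$ consist of the points $x$ with $1-\eps\le h(x)\le 1$ at which no input satisfies
\begin{equation}\label{eq:margin}
\dot V<0\quad\text{and}\quad \dot h+\eps\,\|f+gu\|<0 .
\end{equation}
These sets are closed and shrink as $\eps$ decreases. Their intersection is empty: a point in it would lie in $\partial\C$, and its shared input would satisfy \eqref{eq:margin} for small $\eps$. Hence every compact set is disjoint from some $K_\eps$.

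\emph{Rescaling the barrier.} Take a smooth partition of unity $(\chi_j)_{j\ge1}$ on $\Real^n$ whose supports $S_j$ are compact and form a locally finite family. Choose $\eps_j>0$ with $S_j\cap K_{\eps_j}=\emptyset$, and then $a_j>0$ with
\[
a_j\bigl(\chi_j+\|\nabla\chi_j\|\bigr)\le 2^{-j}\eps_j\quad\text{on }\Real^n.
\]
The function $\rho:=\sum_j a_j\chi_j$ is smooth and positive. Therefore
\[
H:=1+\frac{h-1}{\rho}
\]
is $C^1$, with $\set{H\le 1}=\C$ and $\set{H=1}=\partial\C$.

\emph{Shared inputs for $H$ and $V$.} Let $0\le H(x)\le 1$, that is, $1-\rho(x)\le h(x)\le 1$. Among the finitely many $j$ with $x\in S_j$, pick one for which $\eps_j$ is largest. Summing the bounds above over these indices gives
\[
\rho(x)+\|\nabla\rho(x)\|\le\eps_j .
\]
In particular, $1-\eps_j\le h(x)\le 1$. Since $x\notin K_{\eps_j}$, some input $u$ satisfies \eqref{eq:margin} at $x$ with $\eps=\eps_j$. For this input $\dot V<0$, and differentiating $\rho\,(H-1)=h-1$ yields
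\[
\rho\,\dot H=\dot h+(1-H)\,\dot\rho\le\dot h+\eps_j\|f+gu\|<0 .
\]
Thus the pair $H,V$ satisfies \eqref{eq:band} with $c=0$. The proof of Theorem~\ref{thm:patch}, from \eqref{eq:band} onward, now applies to
\begin{equation}\label{eq:Wnoncompact}
W=\frac{V+H_+^2}{V+1}
\end{equation}
and gives all the required properties.
\end{proof}

\begin{rem}
Theorem~\ref{thm:noncompact} gives a pointwise decrease condition. To deduce convergence of trajectories on an unbounded set, the usual Lyapunov argument also needs compact sublevel sets. If $V$ is radially unbounded, then \eqref{eq:Wnoncompact} gives $W\ge V/(V+1)$, so $\set{W\le r}$ is compact for every $r<1$.
\end{rem}

\section{Examples}

In both examples $g=0$, so that every condition can be checked by hand.

\begin{example}
Take $\dot x=-x$ on $\Real$ with $\C=[-2,1]$, as in \cite[Example~3.2]{quartz}. Let $h=x^2+x-1$ and $V=x^2$. No sublevel set of $V$ equals $\C$, and $\dot h=-x(2x+1)$ is nonnegative exactly on $K=[-\tfrac12,0]$. Since $h\le-1$ on $K$, we may take $c=0$ and obtain the CLBF
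\[
W(x)=\frac{x^2+(x^2+x-1)_+^2}{x^2+1}.
\]
\end{example}

\begin{example}\label{ex:halfplane}
On $\Real^2$, let $h=x_2$, $V=x_1^2+x_2^2$, and
\[
f(x)=\begin{bmatrix}-x_1-x_1x_2(1-x_2)\\ -x_2+x_1^2(1-x_2)\end{bmatrix}.
\]
Then $\dot V=-2V$ and $\dot h=-1+(1-x_2)(1+x_1^2)$, so the pair is strictly compatible, and $\C$ is a half-plane. On each line $h=c<1$, we have $\dot h>0$ for large $x_1$. Hence \eqref{eq:band} fails for every $c<1$.

Now put $H=1-4(1-x_2)(1+V)$. Where $0\le H\le 1$, we have $x\ne0$ and $0\le(1-x_2)(1+V)\le\tfrac14$. It follows that $\dot V<0$, $\dot h\le-\tfrac34$, and
\[
\dot H=4(1+V)\,\dot h+8(1-x_2)V\le-3+2<0 .
\]
So $H,V$ satisfy \eqref{eq:band} with $c=0$, and \eqref{eq:Wnoncompact} is a CLBF for the half-plane.
\end{example}

\section{Conclusions}

For a strictly compatible pair with a compact safe set, the patching theorem of Liu and Fitzsimmons follows from the choice of one constant, the quotient \eqref{eq:W}, and the identity \eqref{eq:key}. Because the quotient needs no upper bound on $V$, it also handles noncompact safe sets once the barrier has been rescaled. We have not examined how the resulting feedback laws compare numerically with those obtained from bump functions.

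\end{document}
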